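# A Safeguarded Min-Min Method for Sparse Bayesian Learning: Nondegenerate Local Minima in Polynomially Many Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Bayesian learning (SBL) estimates prior variances and a noise level by optimizing a non-convex marginal likelihood function (MLF). The convergence theorem for the Min-Min method of Wang et al. (2024) allows the limit to be a saddle point and gives no rate. We remove both limitations when the scale parameter of the hyperprior is small, which is the regime the model is designed for. First, we prove that every local minimum of the objective then has a positive definite Hessian, for every dictionary and every output vector. The proof rests on a dimension-free trace inequality that turns any nearly flat direction into an explicit descent curve. We then add a step along this curve to the Min-Min method. From every starting point, the resulting deterministic algorithm converges to a nondegenerate local minimum. It comes within distance $\epsilon$ of that minimum in a number of iterations that is polynomial in the problem size and linear in $\log(1/\epsilon)$. No genericity, incoherence or strict saddle assumption is used.

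## 1. Introduction

SBL (Tipping, 2001) seeks a sparse weight vector in the linear model

$$y=\Phi w+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\lambda I_n),\tag{1}$$

where $y\in\mathbb R^n$ and $\Phi\in\mathbb R^{n\times m}$ are given and $\lambda$ is unknown. Each weight $w_i$ has a centered Gaussian prior with variance $\gamma_i$. Each of $\gamma_1,\dots,\gamma_m,\lambda$ has an Inverse-Gamma hyperprior with shape $a_0$ and scale $b_0$, and these two parameters are normally taken very small. The variances are estimated by minimizing the negative logarithm $\mathcal L$ of the MLF.

Wang et al. (2024) introduced the Min-Min method, which updates all the variances in closed form. Their Theorem 3.1 states that it converges monotonically, from any starting point, to a local minimum or saddle point of $\mathcal L$. The saddle point alternative does occur (Section 5). General saddle-escaping methods do not eliminate it, because they can stop at saddle points whose Hessian is positive semidefinite and singular. Excluding such points requires structural information about $\mathcal L$.

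This paper supplies that information. For arbitrary $(\Phi,y)$ and every $b_0$ below an explicit threshold, it makes three contributions:

1. We prove that a stationary point of $\mathcal L$ is a local minimum if and only if its Hessian is positive definite (Theorem 3.1). This includes dictionaries with repeated or dependent columns, and noiseless outputs.

2. We add one safeguard to the Min-Min method and prove convergence to a nondegenerate local minimum from **every** starting point. The convergence is linear, and both the rate and the time needed to attain it have worst-case polynomial bounds (Theorem 3.2).

3. We strengthen the guarantee for the unmodified method. Its convergence is linear whenever the limit is a local minimum. From almost every starting point, the limit is an isolated second-order stationary point and the objective gap is $O(k^{-2})$ (Theorem 3.3).

### 1.1. Related Work

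**Convergence of SBL Algorithms:** Square-root updates of Min-Min type also arise in convex bounding for SBL and in variance components models (Zhou et al., 2019). Yu et al. (2024) and Balaji et al. (2026) place several classical SBL updates in common surrogate frameworks. For a known noise level and no hyperprior, Ollila et al. (2026) obtain an $O(k^{-1/2})$ best-iterate stationarity rate and show that accumulation points are KKT points. Li et al. (2025) study how hyperpriors affect the sparsity and local optimality of KKT points. Our iteration bound measures the distance to an actual local minimum, with the noise level unknown.

**Avoiding Saddle Points:** Random initialization (Lee et al., 2019) and random perturbation (Jin et al., 2017) handle saddle points that have a negative Hessian eigenvalue. Bai et al. (2024) treat reweighted algorithms for sparse regularization in this setting. Curvilinear searches along negative curvature are classical (Moré & Sorensen, 1979). Degenerate points are harder: for general smooth functions, finding a fourth-order local minimum is NP-hard (Anandkumar & Ge, 2016).

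**Nondegeneracy in $\ell_p$ Regularization:** The closest precedent is Hu et al. (2017, Theorem 3.2). They prove that nonzero local minima of $\ell_p$-regularized least squares, $0<p<1$, have a positive definite Hessian on their support. We borrow their idea of ruling out a flat direction through a negative fourth derivative. In their problem the loss is quadratic and the penalty is separable, so the sign is immediate along a straight line. In SBL the data term has a nonnegative fourth derivative along lines, the log-determinant couples all variances, and $\lambda$ enters with rank $n$. The choice of curve and the trace inequality in Lemma 2.5 are the new ingredients.

## 2. Methodology

### 2.1. Framework of SBL

Write $x=(x_0,\dots,x_m)=(\lambda,\gamma_1,\dots,\gamma_m)$, with all entries positive. Set $c=2a_0+2\ge2$, $\beta=2b_0>0$, $\Gamma=\operatorname{diag}(\gamma)$ and $\Pi=\lambda I_n+\Phi\Gamma\Phi^T$. The objective of Wang et al. (2024) is $\mathcal L=\mathcal L_1+\mathcal L_2$, where

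$$\mathcal L_1=\log|\Pi|+c\sum_{i=0}^m\log x_i,\qquad \mathcal L_2=y^T\Pi^{-1}y+\sum_{i=0}^m\frac{\beta}{x_i}.\tag{2}$$

Since $\log|\Pi|\ge n\log\lambda$, we have

$$\mathcal L(x)\ge n\log x_0+\sum_{i=0}^m\Big(c\log x_i+\frac\beta{x_i}\Big).\tag{3}$$

Hence the analytic function $\tilde{\mathcal L}(u)=\mathcal L(e^u)$ has compact sublevel sets.

Let $\Psi=[\Phi,I_n]$. For a vector $a=(a_0,\dots,a_m)$, let $[a]=\operatorname{diag}(a_1,\dots,a_m,a_0I_n)$. (From now on the shape parameter appears only through $c$.) Define

$$U=\Pi^{-1/2}\Psi[x]^{1/2},\qquad P=U^TU,\qquad \eta=\Pi^{-1/2}y,\qquad \xi=U^T\eta .$$

Then $UU^T=I_n$ and $P$ is an orthogonal projection. In $\mathbb R^{m+n}$, an index $i\ge1$ refers to coordinate $i$, and the index $0$ refers to the block of the last $n$ coordinates. Let $h_i=\operatorname{tr}P_{ii}$, so that $\sum_ih_i=n$ and $0\le h_i\le1$ for $i\ge1$. Put

$$\nu_i=\beta/x_i,\qquad d_i=h_i+c,\qquad s_i=\|\xi_i\|^2+\nu_i,\qquad g_i=d_i-s_i .$$

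Differentiation gives $d_i=x_i\partial_i\mathcal L_1$ and $s_i=-x_i\partial_i\mathcal L_2$, so $g=\nabla\tilde{\mathcal L}(\log x)$. The Min-Min updates (25)–(26) of Wang et al. (2024) become

$$\mathcal A(x)_i=x_i\sqrt{s_i/d_i},\qquad i=0,\dots,m.\tag{4}$$

We use the parameters

$$R=n+(c+1)(m+1),\qquad K=C_0R,\qquad \delta=K^{-4},$$

where $C_0$ is a sufficiently large absolute constant. Except in Theorem 3.3 and its proof, the constants in $O(\cdot)$ are absolute and independent of $C_0$. Unmarked norms are Euclidean or spectral, and $\odot$ is the entrywise product.

### 2.2. Analysis of $\mathcal L$

We begin with two elementary estimates.

**Lemma 2.1.** *We have $\mathcal L(x)-\mathcal L(\mathcal A(x))\ge\min\{1,\|g\|^2\}/(4R)$ and $\mathcal L_2(\mathcal A(x))\le\sqrt{R\,\mathcal L_2(x)}$. If $\|g\|_\infty\le1$, then $\sum_is_i\le R$ and $\|\log\mathcal A(x)-\log x\|\le\|g\|/2$.*

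*Proof.* For a positive vector $\rho$, concavity gives $\mathcal L_1(x\odot\rho)\le\mathcal L_1(x)+\sum_id_i(\rho_i-1)$. Also, $y^T\Pi^{-1}y$ is the minimum of $z^T[x]^{-1}z$ subject to $\Psi z=y$, attained at $z=[x]^{1/2}\xi$. Therefore $\mathcal L_2(x\odot\rho)\le\sum_is_i/\rho_i$, with equality at $\rho=\mathbf 1$.

Take $\rho_i=\sqrt{s_i/d_i}$. The decrease of $\mathcal L$ is at least $\sum_i(\sqrt{s_i}-\sqrt{d_i})^2$. Each summand is at least $\min\{1,g_i^2\}/(4R)$ because $2\le d_i\le R-1$. The bound on $\mathcal L_2$ follows from Cauchy–Schwarz and $\sum_id_i=R-(m+1)$. If $\|g\|_\infty\le1$, the same identity bounds $\sum_is_i$, and $s_i,d_i\ge1$ gives $|\log(s_i/d_i)|\le|g_i|$. □

Define $F_x(a)=\mathcal L(x\odot(\mathbf 1+a))-\mathcal L(x)$. Explicitly,

$$F_x(a)=\log|I+U[a]U^T|+\eta^T\big((I+U[a]U^T)^{-1}-I\big)\eta+\sum_{i=0}^m\Big(c\log(1+a_i)-\frac{\nu_ia_i}{1+a_i}\Big).\tag{5}$$

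Its gradient at zero is $g$. Its Hessian at zero is $H=\operatorname{diag}(x)\nabla^2\mathcal L(x)\operatorname{diag}(x)$, which satisfies

$$a^THb=2\langle[a]\xi,P[b]\xi\rangle-\operatorname{tr}(P[a]P[b])+\sum_{i=0}^m(2\nu_i-c)a_ib_i.\tag{6}$$

Note that $\nabla^2\tilde{\mathcal L}(\log x)=H+\operatorname{diag}(g)$.

**Lemma 2.2.** *If $\|g\|_\infty\le1$, then $F_x$ is holomorphic and $|F_x|\le2R$ on the complex polydisc $\|a\|_\infty\le1/2$. The second and third derivatives of $\tilde{\mathcal L}$ have norm $O(R)$ within distance $1/5$ of $\log x$.*

*Proof.* On the polydisc, $\|U[a]U^T\|\le1/2$. Expanding (5) in power series gives $|F_x|\le\sum_id_i+\sum_is_i\le2R$. The last claim follows from Cauchy's estimates and $e^{2/5}-1<1/2$. □

We now specify how small the scale parameter must be. Choose $\chi\ge\max\{1,\|\Psi\|\}$ such that, for every set $J$ of columns of $\Psi$:

- every nonzero singular value of $\Psi_J$ is at least $1/\chi$;
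- $\operatorname{dist}(y,\operatorname{range}\Psi_J)$ is either zero or at least $1/\chi$.

There are finitely many sets $J$, so such a $\chi$ always exists.

**Assumption 2.3.** *At least one of the following holds:*

$$\text{(a)}\ \ \beta\le(K^9\chi^4)^{-(m+2)};\qquad\qquad\text{(b)}\ \ \beta\|\Phi\|_F^2\le K^{-14}\big(\beta+\operatorname{dist}(y,\operatorname{range}\Phi)^2\big).$$

For any data, (a) holds for all sufficiently small $b_0$. For rational data, Cramer's rule allows $\log\chi$ to be polynomial in the encoding length, and our bounds depend on $b_0$ only through its logarithm. Condition (b) holds for every $y$ and every $b_0$ if the weights are measured in units for which $\|\Phi\|_F\le K^{-7}$.

The assumption is used only to split the variances into two nearly uncoupled groups.

**Lemma 2.4.** *Suppose that Assumption 2.3 holds and $\|g\|_\infty\le1$. Then $\{0,\dots,m\}$ has a partition $\mathcal S\cup\mathcal T$ such that*

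$$\nu_i\le\delta\ \ (i\in\mathcal S\setminus\{0\}),\qquad\|\xi_{\mathcal T}\|\le\delta,\qquad\|P_{\mathcal S\mathcal T}\|_F\le\delta .$$

To a direction $v\in\mathbb R^{m+1}$ we attach the curve

$$x(t)=x\odot(\mathbf 1+tv+t^2r),\qquad r_i=\tfrac13v_i(v_i-v_0).\tag{7}$$

Since $r_0=0$, the noise level moves linearly, while the other variances bend according to their speed relative to it. The next inequality controls the fourth-order behavior of $\mathcal L$ on this curve.

**Lemma 2.5.** *Let $UU^T=I_n$, $P=U^TU$ and $c\ge2$. For $v\in\mathbb R^{m+1}$, put*

$$M=U[v]U^T,\qquad N=U[r]U^T,\qquad q(t)=\tfrac14t^4-\tfrac23v_0t^3+\tfrac12v_0^2t^2 .$$

*For $i\ge1$, put $\alpha_i=(P[v]P)_{ii}+cv_i$ and*

$$T_i=\big((v_i-v_0)^2-r_i\big)\frac{\alpha_i^2}{4d_i}-v_ir_i\alpha_i+d_ir_i^2 .$$

*Then*

$$\Xi:=\operatorname{tr}\big(M^2N-\tfrac12N^2-q(M)\big)+c\sum_{i=0}^m\big(v_i^2r_i-\tfrac12r_i^2-q(v_i)\big)+\sum_{i=1}^mT_i\le-\frac{\|v\|_\infty^4}{1536}.\tag{8}$$

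**Lemma 2.6.** *Suppose that Assumption 2.3 holds, $\|g\|_\infty\le\delta$, and $Hv=\sigma v$ with $|\sigma|\le\delta$ and $\|v\|_\infty=1$. Write $f(t)=\mathcal L(x(t))-\mathcal L(x)=\sum_{j\ge1}f_jt^j$. Then*

$$f_4-2|f_3|\le-1/2000 .$$

These three lemmas are proved in Appendices A–C.

### 2.3. Safeguarded Min-Min Optimization Method

Lemma 2.6 shows that a nearly flat direction at a nearly stationary point always yields descent at third or fourth order. We therefore try the curve (7) whenever the gradient is small and the Hessian is not safely positive definite.

**Algorithm 1** Safeguarded Min-Min method

**Input:** $\Phi$, $y$ and a positive starting point $x^0$. The safeguard is initially on.

For $k=0,1,2,\dots$:

1. Set $x^{k+1}=\mathcal A(x^k)$.
2. If the safeguard is on and $\|g(x^k)\|\le K^{-10}$, compute the least eigenvalue $\sigma$ of $H(x^k)$ and a corresponding eigenvector $v$ with $\|v\|_\infty=1$.
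   - If $\sigma>\delta$, switch the safeguard off permanently.
   - Otherwise, evaluate $\mathcal L$ on the curve (7) through $x^k$ at $t\in\{\pm K^{-1},\pm K^{-5/2}\}$. If the best value is at most $\mathcal L(x^k)-K^{-10}$, replace $x^{k+1}$ by the corresponding point.

An iteration needs at most one eigenvector computation and four trial points beyond the original update. A safeguard step changes each variance by a relative amount of at most $2/K$.

## 3. Theoretical Analysis

We first characterize the local minima.

**Theorem 3.1.** *Under Assumption 2.3, a stationary point of $\mathcal L$ is a local minimum if and only if $\nabla^2\mathcal L$ is positive definite there.*

*Proof.* Sufficiency is standard. At a local minimum, $g=0$ and $H\succeq0$. Suppose that $Hv=0$ with $\|v\|_\infty=1$. Then $f_1=f_2=0$ on the curve (7). Local minimality forces $f_3=0$ and $f_4\ge0$, contradicting Lemma 2.6. □

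For the main result, let $\Theta\ge2$ be an upper bound on $\|\Phi\|$, $\|y\|$, $\beta$, $1/\beta$, and all $x_i^0$ and $1/x_i^0$.

**Theorem 3.2.** *Let Assumption 2.3 hold. For every starting point, the values $\mathcal L(x^k)$ produced by Algorithm 1 are nonincreasing, and $x^k$ converges to a local minimum $x^*$ with $H(x^*)\succeq\frac12K^{-4}I$. The safeguard is switched off at an iteration $k_1=O(R^{22}\log^2(R\Theta))$, and*

$$\|\log x^k-\log x^*\|\le2K^{-6}\exp\Big(-\frac{k-k_1}{2K^5}\Big)\qquad(k\ge k_1).\tag{9}$$

*In particular, for $0<\epsilon<1$ this distance is at most $\epsilon$ after $O\big(R^{22}\log^2(R\Theta)+R^5\log(1/\epsilon)\big)$ iterations.*

The proof is in Appendix D. The rate in (9) does not depend on $\Phi$, $y$ or $b_0$.

The same structure also constrains the original algorithm.

**Theorem 3.3.** *For every $b_0>0$ and every starting point, the sequence $x^{k+1}=\mathcal A(x^k)$ converges to a single stationary point $x^*$. Under Assumption 2.3, the following also hold, with constants that may depend on the data and the starting point.*

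1. *If $x^*$ is a local minimum, the convergence is linear.*
2. *For almost every starting point, $x^*$ is an isolated stationary point with $H(x^*)\succeq0$, and*

$$\mathcal L(x^k)-\mathcal L(x^*)=O(k^{-2}),\qquad\|x^k-x^*\|=O(k^{-1/2}).$$

The proof is in Appendix E. Convergence to a single point uses a standard Łojasiewicz argument. We include it because the Global Convergence Theorem invoked by Wang et al. (2024) controls only accumulation points. By (3), Algorithm 1 accepts finitely many safeguard steps, so it too converges to a stationary point when Assumption 2.3 fails.

## 4. Connection to Iteratively Reweighted $\ell_2$ Minimization

Wang et al. (2024) identify the posterior mean $\mu=\Gamma\Phi^T\Pi^{-1}y$ at iteration $k$ with

$$\mu^k=\arg\min_w\ \|y-\Phi w\|^2+\lambda^k\sum_{i=1}^m w_i^2/\gamma_i^k .$$

Algorithm 1 is thus also a reweighted $\ell_2$ scheme, and its weight estimates inherit the rate (9).

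**Corollary 4.1.** *In Theorem 3.2, for $k\ge k_1$,*

$$\|(\Gamma^*)^{-1/2}(\mu^k-\mu^*)\|=O\big(\sqrt R\,\|\log x^k-\log x^*\|\big).$$

*Proof.* Write $x^k=x^*\odot(\mathbf 1+a)$ and evaluate $U$ and $\eta$ at $x^*$. Then $(\Gamma^*)^{-1/2}\mu^k$ consists of the first $m$ entries of $[\mathbf 1+a]U^T(I+U[a]U^T)^{-1}\eta$. Now use $\|a\|_\infty\le1/2$ and $\|\eta\|^2\le R$. □

## 5. Examples

One family shows that both the restriction on $b_0$ and the safeguard are needed. Let $n=m=1$ and $\Phi=1$. Write $\gamma=s(1+z)/2$ and $\lambda=s(1-z)/2$, and set $\omega=(1-z^2)^{-1}$. Up to a constant,

$$\mathcal L=(1+2c)\log s-c\log\omega+(y^2+4\beta\omega)/s .$$

For fixed $z$, the only critical point in $s$ is a nondegenerate minimum. Eliminating $s$ leaves $(1+2c)\log(y^2+4\beta\omega)-c\log\omega$, up to a constant. Its derivative in $\omega$ has the sign of $4\beta(1+c)\omega-cy^2$.

**A degenerate minimum when $b_0$ is not small:** If $4\beta(1+c)=cy^2$, the global minimum is at $z=0$ and the reduced function grows like $z^4$. The Hessian is singular there, so Theorem 3.1 cannot hold for all $b_0$.

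**A saddle point limit of the original method:** If $4\beta(1+c)<cy^2$, the unique stationary point with $\gamma=\lambda$ is a saddle point. The map (4) preserves $\gamma=\lambda$, so the original method converges to that saddle point whenever $\gamma^0=\lambda^0$. For $y\ne0$, this happens for all small $b_0$.

## 6. Discussion and Limitation

For a small hyperprior scale, the SBL objective has no degenerate local minima, and its degenerate saddle points can be left along an explicit curve. One safeguard therefore gives the Min-Min method a worst-case guarantee of reaching a true local minimum.

The result has several limits. The exponents and the thresholds in Assumption 2.3 are very conservative, and $C_0$ has not been computed, so the stated parameters are not practical recommendations. Iterations are counted in exact arithmetic. The polynomial bound is proved only for the safeguarded method. Finally, we make no claim that the minimum reached is global or recovers the true support.

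## A. Proof of Lemma 2.4

*Proof.* Lemma 2.1 gives $\|\xi\|^2\le R$ and $s_0\le R$.

(i) **Condition (a).** Put $\omega=K^{-9}\chi^{-4}$. One of the $m+2$ intervals $(\omega^{j+1},\omega^j]$, $0\le j\le m+1$, contains no $x_i$. Call it $(\omega t,t]$, and let $\mathcal S=\{i:x_i>t\}$. For $i\in\mathcal S$ we have $\nu_i\le\beta/\omega^{m+1}\le\delta$.

Let $W=\Psi[x]^{1/2}$, so that $\Pi=WW^T$, $y=W\xi$ and $\xi=W^T\Pi^{-1}y$. The nonzero singular values of $W_{\mathcal S}$ are at least $\sqrt t/\chi$, and $\|W_{\mathcal T}\|\le\chi\sqrt{\omega t}$. Thus

$$\operatorname{dist}(y,\operatorname{range}W_{\mathcal S})\le\|W_{\mathcal T}\xi_{\mathcal T}\|\le\chi\sqrt{\omega R}<1/\chi,$$

and this distance must be zero. Consequently $W_{\mathcal T}\xi_{\mathcal T}=W_{\mathcal S}z$ for some $z$ with $\|z\|\le\chi^2\sqrt\omega\,\|\xi_{\mathcal T}\|$. Taking inner products with $\Pi^{-1}y$ gives $\|\xi_{\mathcal T}\|^2=z^T\xi_{\mathcal S}$. Hence $\|\xi_{\mathcal T}\|\le\chi^2\sqrt{\omega R}\le\delta$.

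Next,

$$P_{\mathcal S\mathcal S}=W_{\mathcal S}^T\Pi^{-1}W_{\mathcal S}\succeq W_{\mathcal S}^T(W_{\mathcal S}W_{\mathcal S}^T+\chi^2\omega tI)^{-1}W_{\mathcal S}.$$

Both matrices have kernel $\ker W_{\mathcal S}$. The at most $n$ nonzero eigenvalues of $P_{\mathcal S\mathcal S}$ therefore lie in $[1-\chi^4\omega,1]$. Since $P^2=P$,

$$\|P_{\mathcal S\mathcal T}\|_F^2=\operatorname{tr}(P_{\mathcal S\mathcal S}-P_{\mathcal S\mathcal S}^2)\le n\chi^4\omega\le\delta^2 .$$

(ii) **Condition (b).** Let $\varrho=\beta+\operatorname{dist}(y,\operatorname{range}\Phi)^2$. Since $\sqrt\lambda\,\xi_0=y-\Phi\mu$, we have $\varrho\le\lambda s_0\le\lambda R$. For the $i$th column $\phi_i$ of $\Phi$, it follows that

$$h_i\nu_i=\beta\phi_i^T\Pi^{-1}\phi_i\le\beta R\|\phi_i\|^2/\varrho .$$

Take $\mathcal T=\{i\ge1:\nu_i>\delta\}$. Then $\sum_{\mathcal T}h_i\le RK^{-10}$. The claims follow from $\|P_{\mathcal S\mathcal T}\|_F^2\le\sum_{\mathcal T}h_i$ and $\xi_i^2\le Rh_i$. □

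## B. Proof of Lemma 2.5

*Proof.* We prove the stronger inequality

$$-36\,\Xi\ge6v_0^4+\tfrac12\sum_{i=1}^mv_i^2(v_i-3v_0)^2 .\tag{10}$$

When $\|v\|_\infty=1$, the right side is at least $3/128$ if $|v_0|\ge1/4$, and at least $1/32$ otherwise. Thus (10) implies (8). Both sides of (10) are homogeneous quartic polynomials in $v$, so we may assume $v_0=1$.

(i) **An exact formula for $\Xi$.** Put $V=[v]$ and $Q=I-P$. Choose orthonormal bases of the ranges of $P$ and $Q$ in which

$$V=\begin{pmatrix}M&B\\B^T&Z\end{pmatrix},\qquad M\text{ and }Z\text{ diagonal}.$$

Let $C=BB^T$. For a function $\varphi(p,z)$, write $\langle\varphi\rangle=\sum_{k,l}B_{kl}^2\,\varphi(M_{kk},Z_{ll})$. Block multiplication gives $N=(M^2-M+C)/3$ and

$$\begin{aligned}
\operatorname{tr}PV^2&=\operatorname{tr}M^2+\langle1\rangle,\\
\operatorname{tr}PV^3&=\operatorname{tr}M^3+\langle2p+z\rangle,\\
\operatorname{tr}PV^4&=\operatorname{tr}M^4+\langle3p^2+2pz+z^2\rangle+\operatorname{tr}C^2,\\
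\operatorname{tr}\big((V^2-V)QVP\big)&=\langle p+z-1\rangle .
\end{aligned}\tag{11}$$

In the original coordinates, set $\ell_i=(QVP)_{ii}$, so that $\alpha_i=d_iv_i-\ell_i$. Let $\kappa(t)=(t-1)(2t-3)$. The three parts of $\Xi$ expand as

$$\begin{aligned}
36\operatorname{tr}\big(M^2N-\tfrac12N^2-q(M)\big)&=\operatorname{tr}(M^4+16M^3-20M^2)+\langle8p^2+4p\rangle-2\operatorname{tr}C^2,\\
36\big(v_i^2r_i-\tfrac12r_i^2-q(v_i)\big)&=v_i^4+16v_i^3-20v_i^2,\\
36\,T_i&=d_i(-2v_i^4-11v_i^3+13v_i^2)+18(v_i^2-v_i)\ell_i+3\kappa(v_i)\ell_i^2/d_i .
\end{aligned}$$

The three polynomials in the last line vanish at $1$, so sums involving them may be extended to the noise coordinates. Substitute $d_i=h_i+c$ and apply (11). With $\pi(t)=t^2(t^2-5t+7)$, this yields

$$-36\,\Xi=c\sum_{i=0}^m\pi(v_i)+\operatorname{tr}\pi(M)+4\operatorname{tr}C^2+\langle-2p^2+4pz+2z^2-7z+5\rangle-\sum_{i=1}^m\frac{3\kappa(v_i)\ell_i^2}{d_i}.\tag{12}$$

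(ii) **An upper bound on the last sum.** For a coordinate vector $e_j$, let $J_j=\|PVQe_j\|^2$. Cauchy–Schwarz gives $\ell_i^2\le h_iJ_i$. Moreover, $3h_i\le d_i$ for $i\ge1$, because $c\ge2$. The last sum in (12) is therefore at most $\sum_{i\ge1}\max\{\kappa(v_i),0\}J_i$. Since $\kappa(1)=0$,

$$\sum_{i\ge1}\kappa(v_i)J_i=\operatorname{tr}\big(PVQ\,\kappa(V)\,QVP\big)=\langle2z^2-5z+3\rangle+2\operatorname{tr}C^2 .$$

The function $\kappa$ is negative only on $(1,3/2)$, where it is at least $-1/8$. From $PVQe_i=v_iPe_i-PVPe_i$ we get $J_i\le2v_i^2+2\|PVPe_i\|^2$. Also, $\sum_i\|PVPe_i\|^2\le\operatorname{tr}M^2$. Hence

$$\sum_{i=1}^m\frac{3\kappa(v_i)\ell_i^2}{d_i}\le\langle2z^2-5z+3\rangle+2\operatorname{tr}C^2+\tfrac14\operatorname{tr}M^2+\tfrac14\sum_{1<v_i<3/2}v_i^2.\tag{13}$$

(iii) **A lower bound on the hyperprior term.** We have $\pi(1)=3$ and $2\pi(t)=\frac12(t^2-t)^2+\frac32t^2(t-3)^2$. Since $c\ge2$,

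$$c\sum_{i=0}^m\pi(v_i)\ge6+\tfrac12\operatorname{tr}(V^2-V)^2+\tfrac32\sum_{i=1}^mv_i^2(v_i-3)^2.\tag{14}$$

In block form,

$$\tfrac12\operatorname{tr}(V^2-V)^2=\tfrac12\operatorname{tr}(M^2-M)^2+\tfrac12\operatorname{tr}(Z^2-Z)^2+\operatorname{tr}C^2+\langle p^2-p+z^2-z+(p+z-1)^2\rangle.\tag{15}$$

Let $t_-=\max\{-t,0\}$ and $\psi(t)=3t_-^3+\frac{15}2t_-^2$. Then $t^2(t-3)^2\ge\psi(t)+\frac14t^2\mathbf 1_{(1,3/2)}(t)$ for all $t$. The function $\psi$ is convex and nonnegative, so Jensen's inequality gives $\operatorname{tr}\psi(V)\ge\operatorname{tr}\psi(Z)$. As $\psi(1)=0$,

$$\sum_{i=1}^mv_i^2(v_i-3)^2\ge\operatorname{tr}\psi(Z)+\tfrac14\sum_{1<v_i<3/2}v_i^2.\tag{16}$$

Define

$$\begin{aligned}
A(p)&=p^2\big(15(p-2)^2+\tfrac{25}2\big),\\
\rho_2(z)&=z^2-z+3z_-,\\
\tau(p,z)&=2z^2+6pz-3p-5z+3 .
\end{aligned}$$

These satisfy $\frac1{10}A(p)=\pi(p)-\frac14p^2+\frac12(p^2-p)^2$ and $\frac12\rho_2(z)^2=\frac12(z^2-z)^2+\psi(z)$. Combining (12)–(16), the left side of (10) minus its right side is at least

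$$\tfrac1{10}\operatorname{tr}A(M)+\tfrac12\operatorname{tr}\rho_2(Z)^2+3\operatorname{tr}C^2+\langle\tau\rangle.\tag{17}$$

(iv) **The remainder (17) is nonnegative.** Let $\rho_1(p)=3p(p-1)$ for $p\le2$, and $\rho_1(p)=p(3p-4)$ for $p>2$. We claim that

$$\tau(p,z)+\rho_2(z)=3(z+p-1)^2+3z_--3p(p-1)\ge-\rho_1(p).$$

For $p\le2$ this is immediate. For $p>2$, use $z_-\ge-z$ and

$$3(z+p-1)^2-3z\ge3p-\tfrac{15}4\ge p.$$

Furthermore, $\rho_1^2\le A$, because

$$A(p)-\rho_1(p)^2=\begin{cases}p^2\big(6(2-p)^2+18(2-p)+\frac72\big),&p\le2,\\ p^2\big(6(p-3)^2+\frac52\big),&p>2.\end{cases}$$

Young's inequality for the trace inner product, together with $\operatorname{tr}(B^TB)^2=\operatorname{tr}C^2$, now gives

$$-\langle\tau\rangle\le\operatorname{tr}\big(\rho_1(M)C\big)+\operatorname{tr}\big(\rho_2(Z)B^TB\big)\le\tfrac1{10}\operatorname{tr}A(M)+\tfrac52\operatorname{tr}C^2+\tfrac12\operatorname{tr}\rho_2(Z)^2+\tfrac12\operatorname{tr}C^2 .$$

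Thus (17) is nonnegative, which proves (10). □

## C. Proof of Lemma 2.6

*Proof.* Take the partition from Lemma 2.4 and set $\zeta=P[v]\xi$. We use $|r_i|\le\frac23|v_i|$ and $|\alpha_i|\le d_i$ throughout.

(i) **The direction nearly vanishes on $\mathcal T$.** For $a$ supported on $\mathcal T$, (6) and $\operatorname{tr}(P[a]P[a])\le\sum_ih_ia_i^2$ give

$$a^THa\ge\sum_{i\in\mathcal T}(2\nu_i-d_i)a_i^2=\sum_{i\in\mathcal T}\big(d_i-2\|\xi_i\|^2-2g_i\big)a_i^2\ge\tfrac32\|a\|^2 .$$

Again by (6), $|v_{\mathcal T}^TH_{\mathcal T\mathcal S}v_{\mathcal S}|\le(2\delta\sqrt R+\delta^2)\|v_{\mathcal T}\|$. The equation $Hv=\sigma v$ therefore implies $\|v_{\mathcal T}\|\le3\delta\sqrt R$. In addition,

$$\|\zeta_{\mathcal T}\|\le\|P_{\mathcal T\mathcal S}\|\,\|\xi\|+\|\xi_{\mathcal T}\|\le2\delta\sqrt R.$$

(ii) **A combination of Taylor coefficients eliminates the noise block.** Let $F_2$ and $F_3$ be the coefficients of $t^2$ and $t^3$ in $F_x(tv)$. Then

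$$F_2=\tfrac12\sigma\|v\|^2=O(R\delta),\qquad f_3-F_3=v^THr=O(R\delta).$$

Expanding (5), with the notation of Lemma 2.5, gives

$$f_4+2v_0F_3+v_0^2F_2=\Xi-\sum_{i=1}^mT_i+Y+\sum_{i=0}^m\nu_i\big(v_i^2(v_i-v_0)^2-3v_i^2r_i+r_i^2\big),\tag{18}$$

where

$$Y=\|(M^2-N)\eta\|^2-\eta^TM(N+2v_0M-v_0^2I)M\eta.$$

In the last sum of (18), the term $i=0$ vanishes and every other term is $O(\nu_iv_i^2)$. By Lemma 2.4, part (i) and $\sum_i\nu_i\le R$, this sum is $O(R^2\delta)$.

We have $\zeta=U^TM\eta$ and $(M^2-N)\eta=U([v]\zeta-[r]\xi)$. Since $\|U\|=1$,

$$Y\le\sum_{i=1}^mY_i,\qquad Y_i=\big((v_i-v_0)^2-r_i\big)\zeta_i^2-2v_ir_i\xi_i\zeta_i+r_i^2\xi_i^2 .$$

The noise coordinates contribute nothing to this bound, because all three coefficients vanish for them.

(iii) **Comparison of $Y_i$ with $T_i$.** For $i\in\mathcal S\setminus\{0\}$, the bounds on $g_i$ and $\nu_i$ give $\xi_i^2=d_i+O(\delta)$. The $i$th row of $Hv=\sigma v$ reads

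$$2\xi_i\zeta_i-\alpha_i+2\nu_iv_i=\sigma v_i,$$

so $2\xi_i\zeta_i=\alpha_i+O(\delta)$. Since $d_i\ge2$, it follows that $\zeta_i^2=\alpha_i^2/(4d_i)+O(\delta)$. Hence $Y_i=T_i+O(\delta)$.

For $i\in\mathcal T\setminus\{0\}$, we have $Y_i=O(\xi_i^2+\zeta_i^2)$ and $T_i\ge-O(d_i|v_i|)$. By part (i) and $\sum_id_i\le R$, the sum of $Y_i-T_i$ over these indices is at most $O(R^2\delta)$.

Substituting into (18) and applying Lemma 2.5, we conclude that

$$f_4-2|f_3|\le f_4+2v_0f_3\le\Xi+O(R^2\delta)\le-\tfrac1{1536}+O(C_0^{-4})\le-\tfrac1{2000}.\qquad\square$$

## D. Proof of Theorem 3.2

*Proof.* Monotonicity follows from Lemma 2.1 and the acceptance test. The rest of the proof has three parts.

(i) **Every iteration before $k_1$ lowers $\mathcal L$ by at least $K^{-21}$.** If $\|g\|>K^{-10}$, this follows from Lemma 2.1. Suppose instead that $\|g\|\le K^{-10}$ and $\sigma\le\delta$. We show that a trial point is accepted.

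By Lemma 2.2, $f(t)=F_x(tv+t^2r)$ is holomorphic and bounded by $2R$ for $|t|\le1/3$. Thus $|f_j|\le2R\cdot3^j$. Moreover, $f_1=g^Tv$ and $f_2=\frac12\sigma\|v\|^2+g^Tr$.

If $\sigma<-\delta$, then $f_2\le-\delta/4$. At $t=K^{-5/2}$,

$$\tfrac12\big(f(t)+f(-t)\big)\le-\tfrac14K^{-9}+O(RK^{-10})\le-K^{-10}.$$

If $|\sigma|\le\delta$, then $f_1,f_2=O(R\delta)$. Choose $t=\pm K^{-1}$ so that $f_3t^3\le0$. Lemma 2.6 gives

$$f(t)\le(f_4-K|f_3|)K^{-4}+O(RK^{-5})\le\Big(-\tfrac1{2000}+O(C_0^{-1})\Big)K^{-4}\le-K^{-10}.$$

(ii) **The safeguard is switched off after polynomially many iterations.** Let $S_k=\mathcal L_2(x^k)=\sum_is_i$, and note that $S_0\le\Theta^3+(m+1)\Theta^2$. While $S_k>2R$, we have $\|g\|_\infty>1$, so the algorithm takes a Min-Min step. By Lemma 2.1, this step at least halves $\log(S_k/R)$. Hence $S_{k_0}\le2R$ at a first index $k_0=O(\log(R\Theta))$.

Each of these $k_0$ steps multiplies every variance by at most $\sqrt{S_0}$, and so increases $\mathcal L_1$ by at most $\frac R2\log S_0$. Since $\mathcal L_1(x^0)\le O(R\log\Theta)$, we obtain $\mathcal L(x^{k_0})\le O(R\log^2(R\Theta))$.

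Minimizing (3) coordinatewise gives $\inf\mathcal L\ge-R\log(R\Theta)$. By part (i),

$$k_1\le k_0+O\big(K^{21}R\log^2(R\Theta)\big)=O\big(R^{22}\log^2(R\Theta)\big).$$

(iii) **After $k_1$, the iterates converge linearly to a local minimum.** Put $u^k=\log x^k$ and $\bar u=u^{k_1}$. Let $\mathbb B$ be the closed ball of radius $K^{-5}$ around $\bar u$. By Lemma 2.2, on $\mathbb B$,

$$\nabla^2\tilde{\mathcal L}\succeq\big(\delta-K^{-10}-O(RK^{-5})\big)I\succeq\tfrac\delta2I .$$

Suppose that $u\in\mathbb B$ and $\tilde{\mathcal L}(u)\le\tilde{\mathcal L}(\bar u)$. Strong convexity gives $\|u-\bar u\|\le4K^{-10}/\delta=4K^{-6}$. Consequently,

$$\|\nabla\tilde{\mathcal L}(u)\|\le K^{-10}+O(RK^{-6})\le K^{-5}.$$

The Min-Min step from $u$ then has length at most $K^{-5}/2$ and stays in $\mathbb B$. By induction, all later iterates lie in $\mathbb B$.

The same estimate places the minimizer $u^*$ of $\tilde{\mathcal L}$ over $\mathbb B$ in the interior. Thus $x^*=e^{u^*}$ is a local minimum with $H(x^*)\succeq\frac\delta2I$.

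For $E_k=\tilde{\mathcal L}(u^k)-\tilde{\mathcal L}(u^*)$, strong convexity gives

$$\tfrac\delta4\|u^k-u^*\|^2\le E_k\le\|g(x^k)\|^2/\delta .$$

Lemma 2.1 then yields $E_{k+1}\le(1-\frac\delta{4R})E_k\le(1-K^{-5})E_k$. Since $E_{k_1}\le K^{-16}$, inequality (9) follows. □

## E. Proof of Theorem 3.3

*Proof.* Put $u^k=\log x^k$ and $g^k=g(x^k)$. Lemma 2.1 and (3) imply that $g^k\to0$. For all large $k$,

$$\tilde{\mathcal L}(u^k)-\tilde{\mathcal L}(u^{k+1})\ge\frac{\|g^k\|^2}{4R},\qquad\|u^{k+1}-u^k\|\le\tfrac12\|g^k\|.\tag{19}$$

(i) **The sequence converges.** Absil et al. (2005, Theorem 3.2) prove that a bounded sequence converges if, for an analytic objective, each decrease is at least a fixed positive multiple of the gradient norm times the step length, and a zero decrease implies a zero step. Both conditions follow from (19). The limit is stationary because $g^k\to0$.

If the limit is a local minimum, Theorem 3.1 makes $\tilde{\mathcal L}$ strongly convex near it. Linear convergence follows from (19), as in Appendix D(iii).

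(ii) **For almost every starting point, $H(x^*)\succeq0$.** We follow Lee et al. (2019). At a stationary point, the Jacobian of the map $u^k\mapsto u^{k+1}$ is $I-\frac12\operatorname{diag}(d)^{-1}H$. By (6), $H\prec2\operatorname{diag}(s)=2\operatorname{diag}(d)$, so this Jacobian is invertible. A stationary point exists and the map is analytic, so its Jacobian is invertible almost everywhere. Preimages of null sets are therefore null.

If $H$ has a negative eigenvalue, the Jacobian has an eigenvalue greater than one. The center-stable manifold theorem (Shub, 1987, Theorem III.7) then provides a neighborhood such that the points whose forward orbits remain in it lie on a manifold of positive codimension. Countably many such neighborhoods cover all these stationary points. Taking iterated preimages shows that the starting points attracted to them form a null set.

(iii) **A cubic error bound holds when $H(x^*)\succeq0$.** Let $F=F_{x^*}$ and $\mathcal N=\ker H$. We claim that

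$$\|a\|^3=O(\|\nabla F(a)\|)\qquad\text{as }a\to0.\tag{20}$$

This is clear if $\mathcal N=\{0\}$. Otherwise, for small $v\in\mathcal N$, let $b(v)$ minimize $F(v+b)$ over small $b\perp\mathcal N$. By the implicit function theorem, $\varphi(v)=F(v+b(v))$ is analytic. Its homogeneous expansion has the form $\varphi=\varphi_3+\varphi_4+\cdots$.

Suppose that $v\in\mathcal N$, $\|v\|_\infty=1$ and $\nabla\varphi_3(v)=0$. Let $r'$ be the projection onto $\mathcal N$ of the vector $r$ in (7). For small $t$ of either sign,

$$\varphi_4(v)t^4+O(t^5)=\varphi(tv+t^2r')\le f(t)=f_3t^3+f_4t^4+O(t^5).$$

Hence $f_3=0$, and Lemma 2.6 gives $\varphi_4(v)\le f_4<0$.

We now use the inequality of Bochnak & Łojasiewicz (1971): an analytic function $G$ with $G(0)=0$ satisfies $|G(a)|\le2\|a\|\,\|\nabla G(a)\|$ near zero. Suppose that nonzero $v^j\to0$ satisfy $\nabla\varphi(v^j)=o(\|v^j\|^3)$. Pass to a subsequence with $v^j/\|v^j\|_\infty\to v$. Then $\nabla\varphi_3(v)=0$ and $\varphi(v^j)=o(\|v^j\|^4)$. Euler's identity gives

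$$\langle v^j,\nabla\varphi(v^j)\rangle-3\varphi(v^j)=\varphi_4(v^j)+O(\|v^j\|^5),$$

so $\varphi_4(v)=0$, a contradiction. Thus $\|v\|^3=O(\|\nabla\varphi(v)\|)$.

Finally, write $a=v+b(v)+e$ with $e\perp\mathcal N$. Strong convexity transverse to $\mathcal N$ gives $\|e\|=O(\|\nabla F(a)\|)$. Therefore $\|\nabla\varphi(v)\|=O(\|\nabla F(a)\|)$, which proves (20).

(iv) **The rates follow.** By (20), $x^*$ is an isolated stationary point. The Bochnak–Łojasiewicz inequality for $F$ and (20) give

$$E_k:=\mathcal L(x^k)-\mathcal L(x^*)=O(\|g^k\|^{4/3}).$$

If $E_k=0$ for some large $k$, the sequence is eventually constant. Otherwise, (19) provides $c_1>0$ such that, for all large $k$,

$$E_k-E_{k+1}\ge c_1E_k^{3/2},\qquad E_k^{1/4}-E_{k+1}^{1/4}\ge c_1\|u^{k+1}-u^k\| .$$

The first inequality gives $E_k=O(k^{-2})$. Summing the second gives $\|u^k-u^*\|=O(k^{-1/2})$. □
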